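# OPTIMAL SEQUENTIAL DESIGN FOR CONVEX PROBLEMS IN BIASED SAMPLING MODELS

Claude

*Autonomous unpublished manuscript*

Gill, Vardi and Wellner (1988) asked how the weight functions of a biased sampling model should be chosen. We study this question when each weight may depend on all earlier observations, the normalizing constants are unknown, and the cost is the number $n$ of observations.

For weakly compact convex models and unrestricted weights, the answer is given by Hilbert's projective metric. Two such hypotheses at finite positive distance contain a pair which is least favorable for every $n$, and we compute the minimax testing risk exactly. For a continuous linear functional, regular or not, the minimax length of an equal-tailed confidence interval is asymptotic to a modulus of continuity in this metric. The constant is exact, the convergence is uniform over all such models and functionals, and a two-step use of the nonparametric MLE attains it. If the weights are confined to a convex cone of bounded continuous functions containing the constants, a corresponding modulus gives the minimax length within an absolute factor, and one biased sample suffices.

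For a convex loss with an integrable envelope on a convex body in $R^d$, we construct an unrestricted design whose excess risk, at every distribution, is of the order of the two-point lower bound plus an arbitrarily small term. The price is a factor $d$, times logarithms, in the sample size. The factor $d$ cannot be removed in general.

*Key words and phrases.* Biased sampling, case-control studies, convexity, Hilbert's projective metric, least favorable pairs, modulus of continuity, sequential design.

## 1. Introduction: The design problem and the projective metric.

*The design problem.* Let $G$ be an unknown probability measure on a Polish space $\mathbf X$, and write $G(f)=\int f\,dG$. A weight function $w\ge0$ with $0<G(w)<\infty$ produces the biased distribution

$$G^w(A)=G(w1_A)/G(w).\tag{1.1}$$

Vardi (1985) studied the nonparametric maximum likelihood estimator (NPMLE) of $G$ from $s$ samples with given weights. For one sample it is

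$$\mathbb G_n(f)=\frac{\sum_i f(X_i)/w(X_i)}{\sum_i 1/w(X_i)}.\tag{1.2}$$

Gill, Vardi and Wellner (1988), hereafter GVW, proved that the NPMLE is efficient for a given design. Their Problem 6.1 asks for the best design. For the mean $\mu$ and $s=1$ they obtained the weight $|x-\mu|$, with asymptotic variance $(G|x-\mu|)^2$, and suggested replacing $\mu$ by a pilot estimate.

This leaves three questions. Can several samples, or many steps, do better? What is the best design when $G$ lies in a submodel, when the functional is not regular, or when only certain weights are available? And can a good design be learned from a number of observations which does not depend on regularity properties of $G$? We answer these questions for convex problems.

A *sequential design* of size $n$ chooses, for $t=1,\dots,n$, a weight $w_t(x)$ which is a measurable function of $x$, of $X_1,\dots,X_{t-1}$ and of an auxiliary random variable. It then draws $X_t$ from $G^{w_t}$. We require $0<G(w_t)<\infty$ for each $G$ under consideration, but these numbers are not observed. Every $s$-sample design and every two-step procedure is of this form. As in GVW, only the observations themselves are counted, and not the effort of selecting them.

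*Earlier work.* Two-stage and adaptive samplers which attain an optimal asymptotic variance, at a fixed distribution and under regularity conditions, were given by Chen and Shao (1997), Delyon and Portier (2018) and Aolaritei, Van Parys, Lam and Jordan (2025). For logistic regression see Fithian and Hastie (2014) and Wang, Zhu and Ma (2018). Jambulapati, Lee, Liu and Sidford (2023b) give finite-sample results for reweighting a known finite population, under symmetry and growth conditions on the loss.

For random sampling, Donoho and Liu (1991) showed that the Hellinger modulus governs linear functionals on convex models. Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019) obtained finite-sample versions by convex duality, and we follow their method. Our additional step is to include the weight function among the dual variables, which is possible because (1.1) does not change when $G$ is rescaled. Donoho (1994) treats Gaussian noise, and Rohde and Steinberger (2020) treat the choice of a privacy mechanism.

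Regula, Lami and Wilde (2022) found that Hilbert's metric governs postselected hypothesis testing, including convex hypotheses. They select the whole sample at once, whereas we select one observation at a time. Further credits accompany the theorems.

Section 2 states the main results and Section 3 proves the lower bounds. Section 4 gives examples, Section 5 constructs the designs, and Section 6 lists what remains open.

*Distributions which no design can separate.* Hilbert's projective metric [see Birkhoff (1957)] is

$$\Delta(G,G')=\operatorname{ess\,sup}\log\frac{dG'}{dG}-\operatorname{ess\,inf}\log\frac{dG'}{dG}$$

for equivalent measures, and is infinite otherwise. Thus $\Delta(G,G')\le\log\Gamma$ if and only if $cG'\le G\le\Gamma cG'$ for some $c>0$. Biasing cannot increase $\Delta$. To cover restricted weights as well, we use the following assumptions.

ASSUMPTION M (Model). $\mathbf P$ is a nonempty, convex, weakly compact set of probability measures, and $\psi:\mathbf P\to R$ is affine and weakly continuous.

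ASSUMPTION W (Weights). The available weights form a set $\mathbf W$ of positive bounded continuous functions which contains $1$ and is closed under addition and multiplication by positive constants.

Examples are the constants (random sampling), the weights which depend only on a screening variable, the monotone weights, and the weights with $\sup w\le A\inf w$. We call the weights *unrestricted* when every measurable weight is allowed. In that case $\mathbf W$ denotes all positive bounded continuous functions.

For $0<\kappa<1$, call $G$ and $G'$ *$\kappa$-close* if there are a probability measure $M$ and a function $\phi$ with $|\phi|\le1$ such that

$$G\propto(1-\phi)M,\qquad G'\propto(1+\phi)M,\qquad M^w(\phi^2)\le\kappa^2\quad\text{for all }w\in\mathbf W.\tag{1.3}$$

The *design modulus* is

$$\omega(\kappa)=\sup\{\psi(G')-\psi(G):\ G,G'\in\mathbf P\text{ are }\kappa\text{-close}\}.\tag{1.4}$$

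PROPOSITION 1.1. *For unrestricted weights, the last condition in* (1.3) *says that $|\phi|\le\kappa$ a.e., and $G,G'$ are $\kappa$-close if and only if $\Delta(G,G')\le4\operatorname{artanh}\kappa$. Under Assumptions* M *and* W,

$$\kappa(\max\psi-\min\psi)\le\omega(\kappa),\tag{1.5}$$

$$\omega(c\kappa)\ge c(1-\kappa^2)\,\omega(\kappa),\qquad0<c\le1.\tag{1.6}$$

PROOF. For unrestricted weights the condition says that $(\kappa^2-\phi^2)M$ is a nonnegative measure. Since $\log(dG'/dG)=2\operatorname{artanh}\phi+\text{constant}$, the bound on $\Delta$ follows. Conversely, choose $c$ with $|\log(c\,dG'/dG)|\le2\operatorname{artanh}\kappa$, and take $M\propto G+cG'$ and $\phi=d(cG'-G)/d(cG'+G)$.

For (1.5), take any $G,G'\in\mathbf P$ and put $M=(G+G')/2$ and $\phi=d(G'-G)/d(G'+G)$. The measures $(1\pm\kappa\phi)M$ lie in $\mathbf P$ and are $\kappa$-close. Their values of $\psi$ differ by $\kappa(\psi(G')-\psi(G))$.

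For (1.6), assume (1.3) and let $\beta=M(\phi)$. Taking $w=1$ gives $|\beta|\le\kappa$. After normalization, $(1\pm c\phi)M$ is the mixture of $G$ and $G'$ with weight $(1\pm c)(1+\beta)/[2(1\pm c\beta)]$ on $G'$. These two mixtures are $c\kappa$-close, and their weights differ by $c(1-\beta^2)/(1-c^2\beta^2)\ge c(1-\kappa^2)$. □

## 2. Main results: Optimal designs.

*Tests.* Fix $\Gamma>1$ and consider the following *coin problem*. At each of $n$ steps we choose $c>0$ and toss a coin whose odds of heads are $c$ under the null hypothesis and $c\Gamma$ under the alternative. If the two error probabilities have weights $p,q\ge0$, backward induction gives the Bayes risk $U_n(p,q)$, where $U_0(p,q)=\min(p,q)$ and

$$U_{k+1}(p,q)=\inf_{c>0}\left\{U_k\Big(\frac{pc}{1+c},\frac{qc\Gamma}{1+c\Gamma}\Big)+U_k\Big(\frac{p}{1+c},\frac{q}{1+c\Gamma}\Big)\right\}.\tag{2.1}$$

THEOREM 2.1 (Least favorable pairs). *Let $\mathbf P_0$ and $\mathbf P_1$ be convex, weakly compact sets of probability measures, and suppose that*

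$$\log\Gamma=\inf\{\Delta(G,G'):G\in\mathbf P_0,\ G'\in\mathbf P_1\}$$

*is positive and finite. The infimum is attained at a pair $(G_0,G_1)$. For every $n$ and all $p,q\ge0$,*

$$\inf\Big\{p\sup_{G\in\mathbf P_0}P_G(\text{reject})+q\sup_{G\in\mathbf P_1}P_G(\text{accept})\Big\}=U_n(p,q),\tag{2.2}$$

*where the infimum is over all tests and all unrestricted sequential designs of size $n$. The simple hypotheses $G_0$ and $G_1$ have the same risk. The infimum is approached by designs of the form $w_t=c_tu+v$ with two fixed functions $u$ and $v$.*

REMARK 2.1. These designs are case-control studies: $u$ defines the cases, $v$ defines the controls, and only their sampling ratio is adapted. Under random sampling, pairs which are least favorable for all $n,p,q$ require special structure, such as the capacities of Huber and Strassen (1973). With a choice of design, convexity and compactness suffice. For two simple hypotheses, the reduction to a coin problem is essentially the composition theorem of Dong, Durfee and Rogers (2020) for bounded range privacy mechanisms.

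*Linear functionals.* Let $H_n(\alpha)$ be the infimum of the numbers $H\ge0$ for which some sequential design of size $n$, using the available weights, and some estimator $\hat\psi$ satisfy

$$P_G(\hat\psi>\psi(G)+H)\le\alpha,\qquad P_G(\hat\psi<\psi(G)-H)\le\alpha\quad\text{for all }G\in\mathbf P.\tag{2.3}$$

THEOREM 2.2 (One sample suffices). *Suppose that Assumptions* M *and* W *hold, that $0<\alpha\le1/16$ and that $n\ge8\log(1/\alpha)$. With $\kappa=\{2\log(1/\alpha)/n\}^{1/2}$,*

$$\tfrac1{10}\,\omega(\kappa)\le H_n(\alpha)\le3\,\omega(\kappa).\tag{2.4}$$

*Every $H>3\omega(\kappa)$ is attained by an iid sample from $G^w$, for one $w\in\mathbf W$ chosen in advance.*

When $\mathbf W$ consists of the constants, this is a finite-sample form of the Donoho–Liu theorem. For unrestricted weights the constant can be found exactly. Let $\Phi$ be the standard normal df, and define $z_\alpha$ by $\Phi(-z_\alpha)=\alpha$.

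THEOREM 2.3 (Two steps give the exact constant). *Let $0<\alpha<1/2$. There are $n_0$ and $\eta_n\to0$, depending only on $\alpha$, such that for unrestricted weights, every $(\mathbf X,\mathbf P,\psi)$ satisfying Assumption* M*, and every $n\ge n_0$,*

$$(1-\eta_n)\,\omega(z_\alpha/\sqrt n)\le2H_n(\alpha)\le(1+\eta_n)\,\omega(z_\alpha/\sqrt n).\tag{2.5}$$

*The upper bound is attained in two steps. A pilot sample of size $o(n)$ gives an estimate $t$, which determines a function $f$ and a constant $a>0$. The remaining observations are drawn with weight $|f-t|+a$, and $\hat\psi$ is the NPMLE* (1.2) *of $G(f)$ from these observations.*

REMARK 2.2. Thus the procedure suggested by GVW for the mean, with $x$ replaced by a suitable $f$, is asymptotically minimax among all sequential designs for every problem satisfying Assumption M. No differentiability of $\psi$ is needed, and the model may change with $n$. The function $f$ comes from a convex program; we make no claim about the cost of solving it.

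*Convex risks.* We now leave $G$ unconstrained and seek a guarantee at each $G$ separately.

ASSUMPTION L (Loss). $\Theta\subset R^d$ is compact and convex with nonempty interior. The loss $\ell_\theta(x)$ is measurable in $x$, and continuous and convex in $\theta$. A known measurable function $b>0$ satisfies $|\ell_\theta-\ell_{\theta'}|\le b$ for all $\theta,\theta'$.

For $G$ with $B\equiv G(b)<\infty$, define the excess risk and its local modulus by

$$R_G(\theta)=\max_{\theta'}G(\ell_\theta-\ell_{\theta'}),$$

$$r_G(\varepsilon)=\max_{\theta,\theta'}\big\{\varepsilon\,G|\ell_\theta-\ell_{\theta'}|-R_G(\theta)-R_G(\theta')\big\}.\tag{2.6}$$

Theorem 3.1 shows that an excess risk of order $r_G(\varepsilon)$ is unavoidable with $1/(4\varepsilon^2)$ observations, even if the truth is known to be one of two given distributions near $G$.

THEOREM 2.4 (A design for every $G$). *Suppose that Assumption* L *holds. Let $\Pi$ be a probability measure on $\Theta$ with a log-concave density, let $k>0$, and let $\varepsilon,\delta,\alpha\in(0,1/2]$. Put*

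$$N=\lceil\log_2(4/\delta)\rceil,\qquad J=\lceil\log_2(N+2)\rceil,\qquad m=\lceil8\log(4J/\alpha)\rceil.$$

*There are an estimator $\hat\theta$ and an unrestricted sequential design of size*

$$n\le CJm(k+m)/\varepsilon^2,\tag{2.7}$$

*with $C$ an absolute constant, which have the following property. For every $G$ with $B<\infty$ and every $\gamma$ with $\Pi\{R_G\le\gamma\}\ge e^{-k}$,*

$$P_G\big\{R_G(\hat\theta)\le73\,[\,r_G(\varepsilon)+3\gamma+\delta B\,]\big\}\ge1-\alpha.\tag{2.8}$$

COROLLARY 2.1. *With $\Pi$ uniform and $k=d\log(1/\delta)$, we have $R_G(\hat\theta)\le73[r_G(\varepsilon)+4\delta B]$ with probability at least $1-\alpha$, for every $G$ with $B<\infty$.*

Indeed, if $R_G(\theta^*)=0$, then $R_G\le\delta B$ on the set $(1-\delta)\theta^*+\delta\Theta$, whose $\Pi$-measure is $\delta^d$. For fixed $\alpha$ the sample size is of order $d\log(1/\delta)/\varepsilon^2$, up to iterated logarithms of $1/\delta$. It involves no variance, curvature or condition number.

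REMARK 2.3. The construction combines the center of gravity method [Levin (1965), Newman (1965)] with exponential weights on a convex set [see Hazan, Agarwal and Kale (2007)]. Sampling by the size of a gradient appears in Zhao and Zhang (2014), and sampling weights averaged over a log-concave measure appear in Jambulapati, Lee, Liu and Sidford (2023a). Van Erven and Koolen (2016) add a quadratic penalty to a linearized loss. We use an absolute value instead: its homogeneity cancels the weight function and leads to (2.6). Two-point benchmarks for stochastic optimization were studied by Chatterjee, Duchi, Lafferty and Zhu (2016).

## 3. Optimality: Lower bounds for all sequential designs.

Let $P$ and $P'$ be the laws of the whole record under $G$ and $G'$. The smallest possible sum of the two error probabilities of a test is $S=\int\min(dP,dP')$.

LEMMA 3.1. *Let $G$ and $G'$ be $\kappa$-close, and consider any design of size $n$ using the available weights.*

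(i) $S\ge\frac12(1-\kappa^2)^{2n}$.

(ii) *If the weights are unrestricted and $\kappa=z/\sqrt n$, then $S\ge2\Phi(-z)-o(1)$, where the remainder depends only on $z$ and $n$.*

PROOF. For each available $w$, the Hellinger affinity of $G^w$ and $G'^w$ is

$$M^w\big(\sqrt{1-\phi^2}\big)\big/\sqrt{1-M^w(\phi)^2}\ \ge\ 1-M^w(\phi^2)\ \ge\ 1-\kappa^2.$$

Integrating out the observations in reverse order shows that $P$ and $P'$ have affinity at least $(1-\kappa^2)^n$. By Cauchy–Schwarz the squared affinity is at most $2S$. This proves (i).

For (ii), write $S=E\min(1,\Lambda_n)$ under $P$, where $\Lambda_t=\Lambda_{t-1}(1+\zeta_t)$ is the likelihood ratio. Given the past, $1+\zeta_t$ has mean one, and the ratio of its extreme values is at most $1+\xi\equiv(1+\kappa)^2/(1-\kappa)^2$. Hence $\zeta_t$ lies in an interval of length $\xi$ containing zero, and its conditional variance is at most $\xi^2/4$.

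With $Z$ standard normal, put $F(y,v)=E\min(1,ye^{\sqrt vZ-v/2})$. Then $F(y,v)\le\min(1,y)$ and $F(1,v)=2\Phi(-\sqrt v/2)$. Direct calculation gives

$$2F_v=y^2F_{yy}=-v^{-1/2}\,\Phi'\big((\log y-v/2)/\sqrt v\big)\le0.$$

It follows that $y^3F_{yyy}$ and $F_{vv}$ are bounded for $v\ge v_0>0$. For such $v$ and for $\xi\le1/2$, two Taylor expansions give

$$E[F(\Lambda_t,v)\mid\text{past}]\ge F(\Lambda_{t-1},v)+\tfrac14\xi^2F_v(\Lambda_{t-1},v)-C_1\xi^3\ge F(\Lambda_{t-1},v+\xi^2/4)-C_2\xi^3,$$

with constants depending only on $v_0$. Therefore $S\ge F(1,v_0+n\xi^2/4)-C_2n\xi^3$. Since $n\xi^2/4\to4z^2$ and $v_0$ is arbitrary, (ii) follows. □

PROOF OF THE LOWER BOUNDS IN THEOREMS 2.2 AND 2.3. If (2.3) holds and $\psi(G')-\psi(G)>2H$, then comparing $\hat\psi$ with the midpoint gives $S\le2\alpha$. Thus $2H_n(\alpha)\ge\omega(\kappa_1)$ whenever $S>2\alpha$ for all designs and all $\kappa_1$-close pairs.

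In Theorem 2.2 take $\kappa_1=\kappa/\sqrt{12}$. Since $\kappa\le1/2$,

$$(1-\kappa_1^2)^{2n}>e^{-3n\kappa_1^2}=\sqrt\alpha\ge4\alpha,$$

so Lemma 3.1(i) applies. By (1.6), $\omega(\kappa_1)/2\ge3\omega(\kappa)/(8\sqrt{12})\ge\omega(\kappa)/10$.

In Theorem 2.3 fix $0<z<z_\alpha$. By Lemma 3.1(ii) and (1.6), for all $n$ beyond a threshold depending only on $z$ and $\alpha$,

$$2H_n(\alpha)\ge\omega(z/\sqrt n)\ge(z/z_\alpha)(1-z_\alpha^2/n)\,\omega(z_\alpha/\sqrt n).$$

Now let $z\uparrow z_\alpha$. □

PROOF OF THE LOWER BOUND IN THEOREM 2.1. For $\Gamma'>\Gamma$, the triples $(\lambda,G,G')\in[0,1]\times\mathbf P_0\times\mathbf P_1$ satisfying

$$\lambda G'\le(1-\lambda)G\le\Gamma'\lambda G'\tag{3.1}$$

form a nonempty compact set, and (3.1) forces $0<\lambda<1$. Intersecting these sets gives the pair $(G_0,G_1)$.

By induction, $U_k$ is concave and positively homogeneous. It is therefore superadditive, and $U_{k+1}\le U_k$. For any weight $w$, the ratio $\Lambda=dG_1^w/dG_0^w$ has mean one under $G_0^w$ and lies in an interval $[a,\Gamma a]$. Unless $\Lambda=1$ a.e., we have $1/\Gamma<a<1$, so $a=(1+c)/(1+c\Gamma)$ for some $c>0$. A concave function lies above its chord, so

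$$\int U_k(p,q\Lambda)\,dG_0^w\ge\frac{U_k(p,qa)+c\,U_k(p,q\Gamma a)}{1+c}\ge U_{k+1}(p,q).$$

The outer inequality also holds when $\Lambda=1$. By backward induction, every design has Bayes risk at least $U_n(p,q)$ for $G_0$ against $G_1$. □

THEOREM 3.1 (Sharpness of Theorem 2.4). (i) *Suppose that Assumption* L *holds, $G(b)<\infty$ and $0<\varepsilon\le1/2$. There are probability measures $G_\pm\propto(1\pm\phi)G$, with $|\phi|\le\varepsilon$, such that every procedure with $n\le1/(4\varepsilon^2)$ has excess risk at least $r_G(\varepsilon)/2$ with probability at least $1/8$ under one of them.*

(ii) *For each $d\ge3$ there is a loss satisfying Assumption* L *with $b=1$ which has the following property. If $A\ge1$, $\varepsilon\le1/(8A)$ and $n\le d/(128A^2\varepsilon^2)$, then for every procedure there is a $G$ with*

$$r_G(\varepsilon)\le\frac{2\varepsilon}{d+1},\qquad P_G\Big\{R_G(\hat\theta)\ge\frac{2A\varepsilon}{d+1}\Big\}\ge\frac12.$$

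PROOF. (i) Let $\theta,\theta'$ attain (2.6), and put $\phi=\varepsilon\operatorname{sign}(\ell_{\theta'}-\ell_\theta)$ and $c_\pm=1\pm G(\phi)$. For any $\vartheta\in\Theta$,

$$\begin{aligned}c_+R_{G_+}(\vartheta)+c_-R_{G_-}(\vartheta)&\ge G\big((1+\phi)(\ell_\vartheta-\ell_\theta)\big)+G\big((1-\phi)(\ell_\vartheta-\ell_{\theta'})\big)\\&=2R_G(\vartheta)+r_G(\varepsilon).\end{aligned}$$

Since $c_++c_-=2$, no $\vartheta$ has excess risk below $r_G(\varepsilon)/2$ under both laws. The laws are $\varepsilon$-close, so Lemma 3.1(i) gives $S\ge\frac12(1-2n\varepsilon^2)\ge\frac14$.

(ii) Let $\mathbf X=\{0,\dots,d\}$, let $\Theta$ be the $d$-dimensional simplex of probability vectors, and put $\ell_\theta(x)=\theta_x$. Let $\xi=4A\varepsilon\le1/2$. Let $Q$ be uniform on $\mathbf X$, and let $G_j\propto(1-\xi1_{\{j\}})Q$. Since the loss is nonnegative, $G|\ell_\theta-\ell_{\theta'}|\le G(\ell_\theta)+G(\ell_{\theta'})$, and hence

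$$r_{G_j}(\varepsilon)\le2\varepsilon\min_\theta G_j(\ell_\theta)\le2\varepsilon/(d+1).$$

If $p_j=Q^w\{j\}$, the Kullback–Leibler divergence satisfies

$$K(Q^w,G_j^w)=\log(1-\xi p_j)-p_j\log(1-\xi)\le\xi^2p_j.$$

The chain rule gives $\sum_jK(P_Q,P_{G_j})\le n\xi^2$. The events $\{\hat\theta_j>1/2\}$ are disjoint. By Pinsker's and Jensen's inequalities, the average over $j$ of $P_{G_j}(\hat\theta_j>1/2)$ is therefore at most

$$\frac1{d+1}+\Big\{\frac{n\xi^2}{2(d+1)}\Big\}^{1/2}\le\frac12.$$

Finally, $\theta_j\le1/2$ implies $R_{G_j}(\theta)=(1-\theta_j)\xi/(d+1-\xi)\ge2A\varepsilon/(d+1)$. □

## 4. Examples and applications.

EXAMPLE 4.1 (The mean). Let $G_0$ be a law on $R$ with a finite mean, and let $\mathbf P=\{G:\Delta(G,G_0)\le\eta\}$. Since $dG/dG_0\le e^\eta$ on $\mathbf P$, the mean $\mu_G$ satisfies Assumption M. For a pair as in (1.3),

$$\mu_{G'}-\mu_G=\frac{2M(\phi\,(x-\mu_M))}{1-M(\phi)^2}.\tag{4.1}$$

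Put $\sigma(G)=G|x-\mu_G|$. For unrestricted weights and small $\kappa$, (4.1) gives

$$2\kappa\,\sigma(G_0)\le\omega(\kappa)\le2\kappa\sup_{\mathbf P}\sigma/(1-\kappa^2).$$

By Theorem 2.3, the limit points of $\sqrt nH_n(\alpha)$ tend to $z_\alpha\sigma(G_0)$ as $\eta\downarrow0$. The one-sample optimum (6.2) of GVW is thus the local minimax bound over all sequential designs.

EXAMPLE 4.2 (Selection on strata). Let $\mathbf X$ be a union of disjoint compact intervals $D_1,\dots,D_s$, and let $\mathbf W$ consist of the positive functions which are constant on each. Then (1.3) requires $M(\phi^2\mid D_i)\le\kappa^2$ for each $i$. Suppose that $M$ has stratum probabilities $p_i$, means $\mu_i$ and variances $\sigma_i^2$. By Cauchy–Schwarz, the largest numerator in (4.1) for small $\kappa$ is

$$2\kappa\sum_ip_i\{\sigma_i^2+(\mu_i-\mu_M)^2\}^{1/2}.$$

If the model fixes the $p_i$, then $M(\phi\mid D_i)$ cannot depend on $i$, and the maximum becomes $2\kappa\sum p_i\sigma_i$. This corresponds to Neyman allocation.

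EXAMPLE 4.3 (Nonregular functionals). Let $\mathbf P$ consist of the densities $g$ on $[0,1]^d$ with $1/2\le g\le2$ and Hölder norm of order $\beta>1$ at most $2$. Let $\psi=\partial_1g(x_0)$ at an interior point. For unrestricted weights, $\kappa$-close densities differ by $O(\kappa)$ uniformly. The interpolation inequality

$$\|\partial_1f\|_\infty\le C\|f\|_\infty^{1-1/\beta}\|f\|_{C^\beta}^{1/\beta}$$

gives $\omega(\kappa)=O(\kappa^{1-1/\beta})$. An odd bump with height of order $\kappa$ and width $\kappa^{1/\beta}$ attains this order. The minimax rate is therefore $n^{-(\beta-1)/(2\beta)}$ in every dimension, against $n^{-(\beta-1)/(2\beta+d)}$ under random sampling. For $\psi=g(x_0)$ it is $n^{-1/2}$.

EXAMPLE 4.4 (A mean vector). Let $\ell_\theta(x)=|\theta-x|^2$, and suppose that $G$ has a mean $\mu\in\Theta$. Then $R_G(\theta)=|\theta-\mu|^2$ and

$$\ell_\theta-\ell_{\theta'}=2(\theta'-\theta)\cdot(x-\mu)+R_G(\theta)-R_G(\theta').$$

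With $\sigma=\max_{|v|=1}G|v\cdot(x-\mu)|$ and $\varepsilon\le1/2$, this yields

$$r_G(\varepsilon)\le\max_y\{2\varepsilon\sigma y-(1-\varepsilon)y^2/2\}\le4\varepsilon^2\sigma^2.$$

Corollary 2.1 gives a squared error of order $\sigma^2d/n+\delta B$, up to logarithms, once $n$ exceeds $d$ times those logarithms. Only a first moment is needed.

EXAMPLE 4.5 (Case-control studies). Let $X=(Y,Z)$, and let $Y$ follow the multinomial logistic model $p_\theta(y\mid z)$ of GVW, Example 4.4, with true parameter $\theta^*\in\Theta$. The law of $Z$ is arbitrary, except that $E|Z|<\infty$. Take $\ell_\theta=-\log p_\theta$ and let $b$ be a multiple of $1+|z|$. Then $R_G(\theta)$ is the mean Kullback–Leibler divergence. Put $\pi(z)=1-\max_yp_{\theta^*}(y\mid z)$ and $\pi=E\pi(Z)$. This Bayes error is at most the prevalence of cases.

Fix $z$, and write $p$ and $q$ for the true and fitted probability vectors and $K$ for their divergence. Then $\sum p|\log(p/q)|\le K+\sum|p-q|$. Moreover, $\sum|p-q|$ is at most twice the same sum with the most probable class omitted. Using

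$$|p-q|\le2\sqrt p\,|\sqrt p-\sqrt q|+(\sqrt p-\sqrt q)^2,\qquad\sum(\sqrt p-\sqrt q)^2\le K,$$

we get $\sum|p-q|\le4\sqrt{\pi(z)K}+2K$. Integration over $z$ gives

$$G|\ell_\theta-\ell_{\theta^*}|\le3R_G(\theta)+4\{\pi R_G(\theta)\}^{1/2}.$$

By the triangle inequality, $r_G(\varepsilon)\le16\pi\varepsilon^2$ for $\varepsilon\le1/6$.

The excess risk is therefore of order $\pi d/n+\delta B$, up to logarithms, once $n$ exceeds $d$ times those logarithms. The classical order under random sampling is $d/n$. The bound holds in finite samples, for every covariate distribution with a finite mean, and the design does not use $\pi$.

## 5. Proofs.

*Duality.* We use the following case of the minimax theorem of Fan (1953), Theorem 2. Let $T$ be a convex set and $K$ a compact Hausdorff space. Let $\Psi:T\times K\to R$ be convex in its first argument and continuous in its second. Suppose that every convex combination of two functions $\Psi(\cdot,y)$ is again such a function. Then $\inf_T\max_K\Psi=\max_K\inf_T\Psi$.

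In particular, let $\mathbf Q_0,\mathbf Q_1$ be convex and weakly compact, and let $A_i(\tau,G)$ be convex in $\tau\in T$ and affine and continuous in $G\in\mathbf Q_i$. Taking $K=[0,1]\times\mathbf Q_0\times\mathbf Q_1$ gives

$$\inf_\tau\max_{i=0,1}\max_{G\in\mathbf Q_i}A_i(\tau,G)=\max_{\lambda,G,G'}\inf_\tau\{(1-\lambda)A_0(\tau,G)+\lambda A_1(\tau,G')\}.\tag{5.1}$$

PROOF OF THE UPPER BOUND IN THEOREM 2.1. Fix $1<\Gamma'<\Gamma$. Let $\tau=(u,v)$ range over pairs of continuous functions with values in $(0,1]$, and put $A_0=G(u-v)$ and $A_1=G'(\Gamma'v-u)$. The expression in braces in (5.1) is

$$\int u\,d[(1-\lambda)G-\lambda G']+\int v\,d[\Gamma'\lambda G'-(1-\lambda)G].$$

It can be made negative unless (3.1) holds, and (3.1) is impossible because $\Gamma'<\Gamma$. Hence there are $u,v$ with

$$G(u)<G(v)\ \text{ on }\mathbf P_0,\qquad G(u)>\Gamma'G(v)\ \text{ on }\mathbf P_1.$$

Draw $X$ with weight $cu+v$ and declare heads with probability $cu(X)/(cu(X)+v(X))$. The odds of heads are $cG(u)/G(v)$. They are at most $c$ on $\mathbf P_0$ and at least $c\Gamma'$ on $\mathbf P_1$.

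We apply to these tosses a Bayes strategy for the coin problem with parameter $\Gamma'$. We may assume $p,q>0$. The infimum in (2.1) is attained, since the expression is continuous on $[0,\infty]$ and, by superadditivity, is largest at the endpoints. Choose a minimizer which depends only on $k$ and $y=q/p$. Let $\alpha_k(y)$ and $\beta_k(y)$ be the error probabilities in the coin problem with $k$ tosses to go. Optimality gives

$$\alpha_k(y)+y\beta_k(y)\le\alpha_k(y')+y\beta_k(y')\quad\text{for all }y,y'.$$

Exchanging $y$ and $y'$ and adding shows that $\beta_k$ is nonincreasing. The display then shows that $\alpha_k$ is nondecreasing.

Heads leads to a larger value of $y$ than tails. By induction on $k$, lowering the odds of heads below $c$ keeps the probability of rejection at most $\alpha_k(y)$. Likewise, raising them above $c\Gamma'$ keeps the probability of acceptance at most $\beta_k(y)$. The left side of (2.2) is thus at most the Bayes risk for $\Gamma'$.

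For any strategy, replacing $\Gamma'$ by $\Gamma$ changes the law of the tosses by at most $n\log(\Gamma/\Gamma')/4$ in total variation. Let $\Gamma'\uparrow\Gamma$. □

LEMMA 5.1. *Suppose that Assumptions* M *and* W *hold. Let $\mathbf Q=\{G\in\mathbf P:|\psi(G)-t|\le\varrho\}$ be nonempty, let $0<\kappa<1$, and let $H_0>\omega(\kappa)/2+\kappa\varrho$. There are $w\in\mathbf W$ with $\inf w>0$ and a bounded continuous $h$ such that*

$$|t+G(h)-\psi(G)|+\frac\kappa2\,G\Big(w+\frac{h^2}w\Big)<H_0\quad\text{for all }G\in\mathbf Q.\tag{5.2}$$

PROOF. Apply (5.1) with $\tau=(w,h)$, with $\mathbf Q_0=\mathbf Q_1=\mathbf Q$, and with

$$A_i=(-1)^i\{t+G(h)-\psi(G)\}+\frac\kappa2\,G(w+h^2/w).$$

These functions are convex in $(w,h)$. Fix $(\lambda,G,G')$ and set

$$M=(1-\lambda)G+\lambda G',\qquad\phi=d[\lambda G'-(1-\lambda)G]/dM.$$

The expression in braces in (5.1) equals

$$\lambda(\psi(G')-t)-(1-\lambda)(\psi(G)-t)+M\Big(\frac\kappa2\Big(w+\frac{h^2}w\Big)-h\phi\Big).\tag{a}$$

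Bounded continuous functions are dense in $L_2(M)$. Letting $h$ approach $w\phi/\kappa$ shows that the infimum over $h$ of the last term is

$$M(w(\kappa^2-\phi^2))/(2\kappa).\tag{b}$$

Suppose that (b) is negative for some $w\in\mathbf W$. It remains negative after adding a small constant to $w$, and rescaling $w$ shows that the infimum of (a) is $-\infty$.

Otherwise $M^w(\phi^2)\le\kappa^2$ for all $w\in\mathbf W$. Taking $w=1$ gives $|2\lambda-1|=|M(\phi)|\le\kappa$. Since $(1-\phi)M=2(1-\lambda)G$ and $(1+\phi)M=2\lambda G'$, the pair is $\kappa$-close. Scaling $w$ to zero shows that the infimum of (a) is

$$\tfrac12(\psi(G')-\psi(G))+(\lambda-\tfrac12)(\psi(G)+\psi(G')-2t)\le\omega(\kappa)/2+\kappa\varrho.$$

Thus both sides of (5.1) are less than $H_0$. □

LEMMA 5.2. *Let $\mathbf Q$ and $\kappa$ be as in Lemma* 5.1*, and let*

$$H>\frac{\omega(\kappa)/2+2\kappa\varrho}{1-\kappa}.\tag{5.3}$$

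*There are a weight in $\mathbf W$ and an estimator, based on $n$ iid draws, for which both probabilities in* (2.3) *are at most $e^{-n\kappa^2/2}$ on $\mathbf Q$.*

*For unrestricted weights one may use a weight $|h|+a$ and the estimator $\mathbb G_n(t+h)$. Both probabilities are then also at most $\Phi(-z)+C(1+z^{-2})n^{-1/3}$, where $z=\kappa\sqrt n$ and $C$ is absolute.*

PROOF. Put $a=\varrho+H$ and $H_0=H-\kappa a$. By (5.3), Lemma 5.1 applies and supplies $w$ and $h$. We treat overestimation; the other tail is symmetric. Fix $G\in\mathbf Q$ and put $c=\psi(G)-t+H$, so that $|c|\le a$. By (5.2),

$$G(h)-c\le-\frac\kappa2\{G(w+h^2/w)+2a\}.\tag{a}$$

Sample with weight $w+a$, and let $Y_i=(h(X_i)-c)/(w(X_i)+a)$. By Cauchy–Schwarz,

$$\frac{(h-c)^2}{w+a}\le\frac{h^2}w+\frac{c^2}a\le\frac{h^2}w+a.$$

Dividing (a) by $G(w+a)$ therefore gives

$$EY_i\le-\frac\kappa2(1+EY_i^2).\tag{b}$$

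Following Catoni (2012), let $\chi(y)=\operatorname{sign}(y)\log(1+|y|+y^2/2)$. This function is odd and strictly increasing, and $e^{\chi(y)}\le1+y+y^2/2$. Put $\hat\psi=t+\hat c$, where $\hat c$ solves

$$\sum_i\chi\Big(\kappa\,\frac{h(X_i)-\hat c}{w(X_i)+a}\Big)=0.$$

If $\hat\psi>\psi(G)+H$, then $\sum\chi(\kappa Y_i)>0$. By (b) and Markov's inequality this has probability at most $(1-\kappa^2/2)^n\le e^{-n\kappa^2/2}$.

For unrestricted weights, sample instead with weight $|h|+a$, and let $Y_i=(h(X_i)-c)/(|h(X_i)|+a)$. Since $w+h^2/w\ge2|h|$, (a) gives

$$|Y_i|\le1,\qquad EY_i\le-\kappa.\tag{c}$$

The event $\mathbb G_n(t+h)>\psi(G)+H$ is the event $\sum Y_i>0$. Hoeffding's inequality gives the exponential bound.

Let $\sigma^2=\operatorname{Var}Y_i\le1$. If $\sigma\ge n^{-1/6}$, the Berry–Esseen theorem, with $E|Y_i-EY_i|^3\le2\sigma^2$, bounds the probability by $\Phi(-z)+Cn^{-1/3}$. Otherwise Chebyshev's inequality bounds it by $z^{-2}n^{-1/3}$. □

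PROOF OF THE UPPER BOUNDS IN THEOREMS 2.2 AND 2.3. Let $t$ be the midpoint of the range of $\psi$ and $\varrho$ half its length, so that $\mathbf Q=\mathbf P$. By (1.5), $2\kappa\varrho\le\omega(\kappa)$. For $\kappa\le1/2$ the right side of (5.3) is then at most $3\omega(\kappa)$. This proves Theorem 2.2.

For Theorem 2.3 we may assume that $\psi$ is not constant, so that $\omega>0$. All constants and thresholds below depend only on $\alpha$. Put

$$n_1=\lceil n^{3/4}\rceil,\qquad\kappa_1=n^{-1/4},\qquad\kappa_*=\frac{z_\alpha}{\sqrt n},\qquad\kappa_2=\frac{z_\alpha+n^{-1/4}}{\sqrt{n-n_1}}.$$

Use the first $n_1$ observations as in the preceding paragraph, with $\kappa=\kappa_1$ and $H=4\omega(\kappa_1)$. Round the estimate to the nearest multiple $t$ of $\omega(\kappa_1)$. Then $|t-\psi(G)|\le\varrho\equiv5\omega(\kappa_1)$, except with probability $2\exp(-n^{1/4}/2)$. Since $t$ takes countably many values, the choices in the second step are measurable.

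Apply Lemma 5.2 to the remaining observations, with these $t,\varrho$ and with $\kappa=\kappa_2$. If $\mathbf Q$ is empty, proceed arbitrarily. Each tail probability is at most

$$\Phi(-z_\alpha-n^{-1/4})+O(n^{-1/3})+2\exp(-n^{1/4}/2),$$

which is below $\alpha$ for large $n$. Finally, $\kappa_2/\kappa_*=1+O(n^{-1/4})$, and (1.6) gives

$$\omega(\kappa_2)\le(1+O(n^{-1/4}))\,\omega(\kappa_*),\qquad\kappa_2\varrho\le\frac{5\kappa_2\kappa_1}{\kappa_*(1-\kappa_1^2)}\,\omega(\kappa_*)=O(n^{-1/4})\,\omega(\kappa_*).$$

Thus (5.3) holds with $2H=(1+O(n^{-1/4}))\,\omega(\kappa_*)$. □

*The design for convex risks.* We need one consequence of the lemma of Borell (1974). There is an absolute constant $A\ge1$ such that, for every log-concave probability measure on $R^d$ and every affine function $s$,

$$E|s|^j\le j!\,(A\,E|s|)^j,\qquad j=1,2,\dots.$$

Put $\varepsilon_0=\varepsilon/2$ and $\eta=\varepsilon_0/(16A^2)$. If $Es=0$ and $p=E|s|\le1$, expansion of the exponential gives

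$$Ee^{\eta(s-\varepsilon_0|s|)}\le1-\eta\varepsilon_0p+\sum_{j\ge2}(2\eta Ap)^j\le1-\eta\varepsilon_0p/2.\tag{5.4}$$

A *run at level $\lambda>0$* has $T=\lceil16k/(\eta\varepsilon_0)\rceil$ steps and starts from $\Pi_1=\Pi$. At step $t$, let $\theta_t$ be the mean of $\Pi_t$, which is an interior point of $\Theta$. Let $g_t(x)$ be the subgradient of least norm of $\theta\mapsto\ell_\theta(x)$ at $\theta_t$. Define

$$a_t(x,\theta)=g_t(x)\cdot(\theta_t-\theta),\qquad v_t(x)=\int|a_t(x,\theta)|\,d\Pi_t(\theta),\qquad w_t=v_t+\lambda b.$$

Draw $X_t$ from $G^{w_t}$, put $s_t(\theta)=a_t(X_t,\theta)/w_t(X_t)$, and update by

$$d\Pi_{t+1}=Z_t^{-1}\exp\{\eta(s_t-\varepsilon_0|s_t|)\}\,d\Pi_t,\tag{5.5}$$

where $Z_t$ is the normalizing constant. The exponent is concave in $\theta$, so every $\Pi_t$ is log-concave. Also $|g_t|\le b/\operatorname{dist}(\theta_t,\partial\Theta)$. Hence $G(w_t)<\infty$, and $s_t$ is bounded given the past.

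At the end, choose $\tau$ uniformly from $\{1,\dots,T\}$. The run reports $\theta_\tau$ and a bit $I$, which equals 1 with probability $\lambda b(X_\tau)/w_\tau(X_\tau)$.

Fix $G$ and $\gamma$ as in Theorem 2.4. Write $R=R_G$, $r=r_G(\varepsilon)$ and $\rho=r+3\gamma+\delta B$. By (2.6),

$$\varepsilon_0\,G|\ell_\theta-\ell_{\theta'}|\le\tfrac12\{r+R(\theta)+R(\theta')\}.\tag{5.6}$$

LEMMA 5.3. *For a run at any level $\lambda$,*

$$\frac{E[R(\theta_\tau)I]}{\lambda B}+\varepsilon_0P(I=0)\le\frac\rho{\lambda B}+\frac{\varepsilon_0}8.\tag{5.7}$$

PROOF. Let $\nu$ be $\Pi$ conditioned on $\{R\le\gamma\}$, and let $K_t=\int\log(d\nu/d\Pi_t)\,d\nu$. Then $K_t\ge0$, $K_1\le k$, and

$$K_{t+1}=K_t-\eta\int(s_t-\varepsilon_0|s_t|)\,d\nu+\log Z_t.\tag{a}$$

Let $E_t$ denote expectation given the record before step $t$. Put $V_t=G(v_t)$ and $W_t=G(w_t)=V_t+\lambda B$.

Under $\Pi_t$, the function $s_t$ has mean zero and absolute mean $v_t(X_t)/w_t(X_t)\le1$. By (5.4),

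$$E_t\log Z_t\le-\eta\varepsilon_0V_t/(2W_t).\tag{b}$$

By convexity, $a_t(\cdot,\theta)\ge\ell_{\theta_t}-\ell_\theta$. The function $y\mapsto y-\varepsilon_0|y|$ is increasing and positively homogeneous. If $R(\theta)\le\gamma$, it follows from (5.6) that

$$\begin{aligned}W_t\,E_t[s_t(\theta)-\varepsilon_0|s_t(\theta)|]&=G\big(a_t(\cdot,\theta)-\varepsilon_0|a_t(\cdot,\theta)|\big)\\&\ge R(\theta_t)-R(\theta)-\varepsilon_0G|\ell_{\theta_t}-\ell_\theta|\\&\ge\tfrac12(R(\theta_t)-\rho).\end{aligned}\tag{c}$$

Combining (a)–(c) gives

$$E_tK_{t+1}\le K_t-\frac\eta2\cdot\frac{R(\theta_t)+\varepsilon_0V_t-\rho}{W_t}.$$

The last fraction is bounded, because $R\le B$ and $W_t\ge\max(V_t,\lambda B)$. Take expectations and sum over $t$. Since $K_{T+1}\ge0$,

$$\frac1T\sum_{t=1}^TE\,\frac{R(\theta_t)+\varepsilon_0V_t}{W_t}\le\frac\rho{\lambda B}+\frac{2k}{\eta T}\le\frac\rho{\lambda B}+\frac{\varepsilon_0}8.$$

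Given $\tau=t$ and the record before step $t$, the bit equals 1 with probability $\lambda B/W_t$ and 0 with probability $V_t/W_t$. The left side is therefore that of (5.7). □

PROOF OF THEOREM 2.4. Since $R\le B$, we may assume $\gamma\le B$. Also $r\le\varepsilon B$, so $\delta B\le\rho\le4B$. Put $\lambda_*=8\rho/(\varepsilon_0B)$. By (5.7),

$$P(I=1)\ge3/4\quad\text{if }\lambda\ge\lambda_*.\tag{a}$$

If $\lambda\le2\lambda_*$, then (5.7) gives $E[R(\theta_\tau)I]\le3\rho$. Markov's inequality then shows that

$$P(R(\theta_\tau)\le24\rho)\ge1/8\quad\text{if }\lambda\le2\lambda_*\text{ and }P(I=1)\ge1/4.\tag{b}$$

*Search for the level.* Let $\lambda_j=2^{j+3}\delta/\varepsilon_0$ for $0\le j\le N$. Then $\lambda_0\le\lambda_*\le\lambda_N$. Let $j_*$ be the first index with $\lambda_j\ge\lambda_*$, so that $\lambda_{j_*}\le2\lambda_*$.

Start with $j_-=-1$ and $j_+=N+1$. While $j_+-j_->1$, put $j=\lfloor(j_-+j_+)/2\rfloor$ and make $m$ independent runs at level $\lambda_j$. Set $j_+=j$ if at least half of their bits are 1, and set $j_-=j$ otherwise. There are at most $J$ stages. Keep every reported point as a candidate.

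Call a stage faulty if one of the following occurs:

1. $P(I=1)\ge3/4$, and $j_-$ moves.
2. $P(I=1)<1/4$, and $j_+$ moves.
3. $P(I=1)\ge1/4$ and $j\le j_*$, and no point reported at this stage has $R\le24\rho$.

By Hoeffding's inequality and (b), each stage is faulty with conditional probability at most $2e^{-m/8}$. With probability at least $1-\alpha/2$, none is faulty.

In that case (a) shows that $j_-<j_*$ throughout. At the end, $j_+=j_-+1\le j_*\le N$. Thus $j_+$ received its final value at a stage with $j\le j_*$ and $P(I=1)\ge1/4$. Some candidate therefore has $R\le24\rho$.

*Choice among the candidates.* Go through the candidates in order, taking the first as the incumbent. To compare the incumbent $\theta$ with the next candidate $\theta'$, draw $q=\lceil32\varepsilon^{-2}\log(4Jm/\alpha)\rceil$ observations with weight $w=|\ell_\theta-\ell_{\theta'}|+\delta b$. The variable $(\ell_\theta-\ell_{\theta'})(X)/w(X)$ lies in $[-1,1]$ and has mean

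$$y=\frac{R(\theta)-R(\theta')}{G|\ell_\theta-\ell_{\theta'}|+\delta B}.$$

Replace the incumbent if the sample average exceeds $\varepsilon/4$. Let $\hat\theta$ be the last incumbent.

By Hoeffding's inequality, with probability at least $1-\alpha/2$ all these averages are within $\varepsilon/4$ of their means. Every replacement then lowers $R$. When there is no replacement, $y\le\varepsilon_0$, and (5.6) gives

$$R(\theta)\le3R(\theta')+r+\delta B\le3R(\theta')+\rho.$$

Once a candidate with $R\le24\rho$ has been considered, the incumbent has $R\le73\rho$, and this remains true to the end. This proves (2.8). At most $Jm(T+q)$ observations are used, which gives (2.7). □

## 6. Further problems.

PROBLEM 6.1 (Weights which cannot be added). Lemma 5.1 requires that the sum of two available weights be available. This fails if one can only sample separately from finitely many given sources. Our upper bounds do not cover that case, in which the connectedness condition of GVW must enter.

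PROBLEM 6.2 (Restricted weights). We have exact results only for unrestricted weights. It would be useful to know which cones $\mathbf W$ admit an analogue of (2.5), and what changes when screening has a cost.

PROBLEM 6.3 (Sharper bounds for convex risks). The factor $d$ in Corollary 2.1 is necessary for some losses, but it need not be the right factor for a given loss and a given $G$. We also do not know whether $\log(1/\delta)$ can be removed from the leading term, or how few distinct weight functions suffice.
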